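# Minimax Rank-1 Matrix Completion for Every Loss at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

A rank-one matrix is to be estimated from an arbitrary set of its entries, which an adversary has perturbed. We give one algorithm whose entrywise relative errors, capped at 1, are locally minimax up to an absolute constant. This holds simultaneously for every matrix, every support set, every Frobenius size of the perturbation, and every monotone seminorm in which the errors might be measured. The algorithm runs in nearly linear time and is told neither the perturbation size nor the loss. It replaces the logarithms used in earlier work by imaginary powers. Under the Unique Games Conjecture, no efficient method that returns a real rank-one matrix has this guarantee. A second algorithm, which is told the perturbation size and the loss, attains the minimax absolute error. We extend the first result to every monotone norm on the perturbation, with a logarithmic loss, and to every rank when well-conditioned blocks are revealed.

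## 1 Introduction

Let $A=xy^T$ be a real or complex $m\times n$ matrix with no zero entries. We observe $B_{ij}=A_{ij}+\Delta_{ij}$ for $(i,j)$ in a set $\Omega$. Both $\Omega$ and $\Delta$ are arbitrary. The entries may have any signs and any range of magnitudes, and the perturbation may exceed many of them. We view $\Omega$ as the edge set of a bipartite graph $G$ on the $N=m+n$ nodes $V=I_x\cup I_y$.

Hendrickx, Olshevsky and Saligrama [1] asked how large the recovery error must be, how it depends on $G$, and which algorithm attains it. They answered these questions for the Frobenius error of positive matrices, in the limit of vanishing perturbations.

For an arbitrary $\Omega$, however, no single norm describes what can be learned. Some entries are determined accurately and others not at all. A user may care about one entry, the worst row, or a test set chosen after the estimate is computed. *We ask whether one efficient algorithm can be optimal for all of these users, at every perturbation size.*

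Call a seminorm $\nu$ on $m\times n$ matrices a **loss** if $\nu(E)\le\nu(F)$ whenever $|E|\le|F|$ entrywise. Examples include single entries, weighted $\ell_p$ norms, and mixed row and column norms. Define the matrix of relative errors by

$$\mathrm{rel}(\hat A,A)_{ij}=\min\{1,\ |\hat A_{ij}/A_{ij}-1|\}.$$

Let $\mathcal N(A)$ be the set of rank-one matrices $A'$ with $A'_{ij}/A_{ij}\in[1/2,2]$ for all $i,j$. The **local minimax risk** is

$$\mathcal R_\nu(A,\delta)=\inf_{\hat A}\ \sup_{A'\in\mathcal N(A),\ \|\Delta\|_F\le\delta}\ \mathbb E\,\nu\big(\mathrm{rel}(\hat A,A')\big).$$

Here $\hat A$ is any randomized function of the data $A'_\Omega+\Delta$. It may take unlimited time and may be designed for the given $A$, $\delta$ and $\nu$. We define $\mathcal R^{\rm abs}_\nu(A,\delta)$ in the same way, with $\nu(\hat A-A')$ as the error.

Throughout, $C$ and $c$ denote positive absolute constants, $\iota=\sqrt{-1}$, and $\circ$ is the entrywise product. Running times count arithmetic operations and evaluations of elementary functions.

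## 2 Related Work

The closest work is [1]. Its weighted log-least squares method is optimal to first order. The error bound requires that the perturbation preserve signs, and it grows exponentially in $\|\Delta\|_F$. That paper shows such growth to be unavoidable for methods that are exact on unperturbed data. Its second method uses known bounds on the entries and loses polynomial factors in their ratio and in $N$. Cosse and Demanet [2] prove stability of a semidefinite relaxation, with a factor $N^{7/2}$ and a constant depending on $A$. Minimizing the residual directly is NP-hard [3].

Other losses have been studied one at a time. Entrywise bounds under random noise appear in [4, 5], and Frobenius norms with rank-one weights in [6]. The algorithms of [7] choose which entries to predict. For higher rank, [8] aligns overlapping blocks one after another, and [9] proves stability for special patterns. None of these works gives a constant-factor guarantee for each instance at all adversarial perturbation sizes.

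Several of our ingredients come from elsewhere. The semidefinite relaxation of phase synchronization is due to Singer [10], and [11] bounds its error using a spectral gap. Cucuringu [12] wraps real differences around a circle. Reading a frequency from random pairs of samples is standard in sparse Fourier algorithms [13]. Rounding the difference between a relaxed solution and the true one appears in work on stable instances of Max-Cut [14]. Our lower bounds use the two-point method [15]. Our fast solver adapts ideas from positive semidefinite programming [16] and robust statistics [17].

### 2.1 Our contributions

*First, we determine $\mathcal R_\nu(A,\delta)$ up to an absolute constant for all $A,\Omega,\delta,\nu$, and attain all of these risks with a single estimate computed in nearly linear time* (Theorems 1 and 2). The answer is the maximum of $\nu$ over one explicit convex set.

*Second, we show why the result takes this form* (Theorem 3). No estimate is simultaneously optimal for absolute errors. Moreover, requiring a real rank-one output makes our guarantee computationally hard.

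*Third, we attain the minimax absolute error when $\delta$ and $\nu$ are given* (Theorem 4). This takes polynomial time for every weighted Frobenius norm, and hence for every test set.

*Finally, we treat arbitrary monotone norms on the perturbation, and block patterns in every rank* (Theorems 5 and 6).

## 3 The first algorithm: imaginary powers

Logarithms make the equations $A_{ij}=x_iy_j$ linear. Their drawback is that a small change to a small entry can move its logarithm arbitrarily far. We use instead the bounded multiplicative functions

$$\mathrm{sgn}(b)=b/|b|,\qquad \chi_\omega(b)=|b|^{\iota\omega}\quad(0\le\omega\le2),$$

all set to 1 at $b=0$. If $\chi$ is one of these, then $\chi(A_{ij})=\chi(x_i)\chi(y_j)$ is a rank-one matrix of phases. We estimate it by finding unit vectors $u_v$, $v\in V$, with a small value of

$$\mathcal E_\chi(u)=\sum_{(i,j)\in\Omega}|B_{ij}|^2\,|u_i-\chi(B_{ij})u_j|^2 .$$

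Fix a numerical tolerance $\epsilon>0$. We rescale the problem so that $\max(\epsilon,\max_\Omega|B_{ij}|)=1$.

**Proposition 1.** *There is a randomized procedure $\mathrm{Sync}(\chi)$ that runs in time $(|\Omega|+N)\,\mathrm{polylog}(N/\epsilon)$ and returns complex unit vectors $u_v$ of dimension $\mathrm{polylog}(N/\epsilon)$ such that*

$$\mathcal E_\chi(u)\le48\Big(\min_{z_v\in\mathbb C,\ |z_v|=1}\mathcal E_\chi(z)+\epsilon^2\Big).$$

*Its failure probability can be made any fixed power of $\epsilon/N$.*

Our estimate of $\chi(A_{ij})$ is $Z^\chi_{ij}=u_j^*u_i$. We abbreviate $Z^{\chi_\omega}$ to $Z^\omega$.

The estimate $Z^1$ gives $\log|A_{ij}|$ only modulo $2\pi$. One could resolve this ambiguity with the frequencies $2^{-k}$, but different frequencies may fail on different entries, and the failures would accumulate. We therefore obtain each $2^{-k}$ as the difference of two random frequencies. All scales are then controlled by the same average.

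**Algorithm 1** Imaginary Power Method

1. Set $\Lambda=N\log(2N/\epsilon)$, $q=\lceil\log_2\Lambda\rceil$ and $J=\lceil C\log(N/\epsilon)\rceil$.
2. Run $\mathrm{Sync}(\mathrm{sgn})$ and $\mathrm{Sync}(\chi_1)$. Let $P^0=Z^1$.
3. For each $k=1,\dots,q$, draw $J$ independent uniform frequencies $\omega\in[0,1]$. For each of them run $\mathrm{Sync}(\chi_\omega)$ and $\mathrm{Sync}(\chi_{\omega+2^{-k}})$ with fresh randomness. Let $P^k$ be the average of the $J$ matrices $Z^{\omega+2^{-k}}\circ\overline{Z^\omega}$.
4. To evaluate entry $(i,j)$, set $\alpha_{q+1}=0$. For $k=q,\dots,0$, let $\alpha_k$ be the number nearest to $\alpha_{k+1}$ with $2^{-k}\alpha_k\equiv\arg P^k_{ij}\pmod{2\pi}$. Return $\hat A_{ij}=e^{\alpha_0}Z^{\rm sgn}_{ij}$.

**Computational Efficiency.** Only the vectors $u_v$ are stored. Steps 1–3 take time $(|\Omega|+N)\,\mathrm{polylog}(N/\epsilon)$. Any entry can then be evaluated in time $\mathrm{polylog}(N/\epsilon)$.

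### 3.1 Accuracy Results

For vectors $g_v$, $v\in V$, in a Euclidean space of any dimension, put

$$\|g\|_A^2=\sum_{(i,j)\in\Omega}|A_{ij}|^2|g_i-g_j|^2 .$$

Let $\mathcal K(A,\delta)$ be the set of nonnegative $m\times n$ matrices $D$ for which there is such a family $g$ with

$$|g_v|\le1\ \text{ for all }v,\qquad\|g\|_A\le\delta,\qquad D_{ij}\le|g_i-g_j|\ \text{ for all }(i,j)\in I_x\times I_y .$$

**Theorem 1.** *For every $A$, $\Omega$ and $\Delta$, and every $\delta\ge\max(\epsilon,\|\Delta\|_F)$, the output of Algorithm 1 satisfies*

$$\mathrm{rel}(\hat A,A)\in C\,\mathcal K(A,\delta)$$

*with probability at least $1-N^{-10}$. Moreover, $\mathbb E\,\nu(\mathrm{rel}(\hat A,A))\le C\max_{D\in\mathcal K(A,\delta)}\nu(D)$ for every loss $\nu$.*

The theorem implies bounds in terms of familiar graph quantities. Suppose $G$ is connected. Let $L_A$ be its Laplacian with edge weights $|A_{ij}|^2$, and let $R_{ij}$ be the corresponding effective resistances. For nonnegative weights $w$, let $K_w$ be the Laplacian of the complete bipartite graph with edge weights $w_{ij}|A_{ij}|^2$.

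**Corollary 1.** *On the event of Theorem 1, for all $i,j$ and all $w$,*

$$\mathrm{rel}(\hat A,A)_{ij}\le C\delta\sqrt{R_{ij}},\qquad\sum_{i,j}w_{ij}\min\big(|\hat A_{ij}-A_{ij}|,|A_{ij}|\big)^2\le C\delta^2\lambda_{\max}(K_wL_A^\dagger).$$

## 4 Lower bounds

The vectors $g$ need not correspond to any rank-one matrix, so $\mathcal K(A,\delta)$ might seem too large. In fact, a random one-dimensional projection of $g$ produces an actual deformation of $A$ that the data cannot detect.

**Theorem 2.** *For every $A$, $\Omega$, $\delta$ and every loss $\nu$,*

$$\mathcal R_\nu(A,\delta)\ge c\max_{D\in\mathcal K(A,\delta)}\nu(D),\qquad\mathcal R^{\rm abs}_\nu(A,\delta)\ge c\max_{D\in\mathcal K(A,\delta)}\nu(A\circ D).$$

Theorems 1 and 2 give our main result. *The risk $\mathcal R_\nu(A,\delta)$ equals $\max_{\mathcal K(A,\delta)}\nu$ up to absolute constants. With probability at least $1-N^{-10}$, one run of Algorithm 1 satisfies*

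$$\nu\big(\mathrm{rel}(\hat A,A)\big)\le C\,\mathcal R_\nu(A,\delta)\qquad\text{for all losses }\nu\text{ simultaneously.}$$

This statement caps relative errors at 1, and the estimate need not have rank one. The next theorem accounts for both features.

**Theorem 3.** *Fix any constant $C$.*

*(a) No algorithm, even one that knows $\delta$, satisfies $\mathbb E\,\nu(\hat A-A)\le C\,\mathcal R_\nu^{\rm abs}(A,\delta)$ for all instances with $\|\Delta\|_F\le\delta$ and all losses.*

*(b) Assume the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. No polynomial-time algorithm that returns a real rank-one matrix on real data satisfies the conclusion of Theorem 1.*

A proof of the Unique Games Conjecture was announced in [18].

## 5 The second algorithm: shrinking unreliable entries

Where its relative error is 1, Algorithm 1 may overestimate an entry by a large factor. We now remove these errors, assuming that a loss $\nu$ and a positive bound $\delta\ge\|\Delta\|_F$ are given. No bounds on the entries of $A$ are needed.

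### 5.1 Algorithm Description

The set $\mathcal K(B,\delta)$, defined with $B$ in place of $A$, depends only on the data. By Lemma A.1 it agrees with $\mathcal K(A,\delta)$ up to a factor 3. So there is an absolute constant $C_1$ such that, on the event of Theorem 1, twice the relative error matrix lies in $C_1\mathcal K(B,\delta)$. Define

$$M(Y)=\max_{D\in\mathcal K(B,\delta)}\nu(Y\circ D).$$

The quantity $M(A)$ is at most a constant times the minimax absolute error. We shrink the first estimate to make $M$ small, using only shrinkage patterns that are comparable to unavoidable errors.

**Algorithm 2** Shrinkage Method

1. Let $X$ be the output of Algorithm 1 with $\epsilon=\delta$.
2. Minimize the convex function $M(X\circ(1-S))$ over $S\in[0,1]^{m\times n}\cap C_1\mathcal K(B,\delta)$.
3. Return $\hat A=X\circ(1-S)$.

### 5.2 Accuracy Results

**Theorem 4.** *Suppose Step 2 is solved to additive accuracy $\eta$. With probability at least $1-N^{-10}$,*

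$$\nu(\hat A-A)\le C\big(\mathcal R^{\rm abs}_\nu(A,\delta)+\eta\big).$$

*If $\nu$ is a maximum of polynomially many weighted Frobenius seminorms, then Step 2 is a semidefinite program, solvable in time polynomial in the input size and $\log(1/\eta)$.*

The polynomial-time case includes the error on any test set, the largest entrywise error, and the largest Euclidean error of a row.

## 6 Other perturbation norms and higher rank

Let $\mu$ be any monotone norm on $\mathbb C^\Omega$, scaled so that $\mu(\mathbf 1)\le N$. Weighted $\ell_1$ and $\ell_\infty$ norms are examples. Define $\mathcal R_{\mu,\nu}$ as $\mathcal R_\nu$, but with the constraint $\mu(\Delta)\le\delta$.

**Theorem 5.** *There is a polynomial-time algorithm, using an evaluation oracle for $\mu$, with the following property. For every instance and every $\delta\ge\max(\epsilon,\mu(\Delta))$, with probability at least $1-N^{-10}$,*

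$$\nu(\mathrm{rel}(\hat A,A))\le C\log N\cdot\mathcal R_{\mu,\nu}(A,\delta)\qquad\text{for all losses }\nu .$$

*For losses that measure a single entry, the factor $\log N$ can be omitted.*

Next let $A$ have rank $r$, with its rows and columns partitioned into groups indexed by $I_x$ and $I_y$. Now $A_{ij}$ denotes a block, and $\Omega$ is an arbitrary set of revealed blocks. Assume that every block has rank $r$ and satisfies $\sigma_1(A_{ij})\le\kappa\,\sigma_r(A_{ij})$. The sizes and norms of the blocks are unrestricted.

In this setting put $\mathrm{rel}(\hat A,A)_{ij}=\min\{1,\|\hat A_{ij}-A_{ij}\|_F/\|A_{ij}\|_F\}$. Let $\mathcal N(A)$ consist of the rank-$r$ matrices obtained by multiplying each block of $A$ by a number in $[1/2,2]$.

**Theorem 6.** *There is a polynomial-time algorithm, given $r$ and $\kappa$, such that for every $\delta\ge\max(\epsilon,\|\Delta\|_F)$, with probability at least $1-N^{-10}$,*

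$$\nu(\mathrm{rel}(\hat A,A))\le C\kappa^C\,\mathcal R_\nu(A,\delta)\qquad\text{for all losses }\nu .$$

The factor does not depend on the rank, on the number or sizes of the blocks, or on $\Omega$.

## 7 Conclusions

For rank-one completion under Frobenius-bounded perturbations, one convex set determines the local minimax error for every loss. One estimate, computed in nearly linear time, attains all of the relative risks up to a constant, which we have not optimized.

Two questions remain open. We do not know whether efficient algorithms must lose the logarithm in Theorem 5. In higher rank, we do not know how to go beyond well-conditioned blocks.

## References

[1] J. M. Hendrickx, A. Olshevsky, V. Saligrama. Minimax rank-1 matrix factorization. AISTATS, 2020.

[2] A. Cosse, L. Demanet. Stable rank one matrix completion is solved by two rounds of semidefinite programming relaxation. arXiv:1801.00368.

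[3] N. Gillis, F. Glineur. Low-rank matrix approximation with weights or missing data is NP-hard. arXiv:1012.0197.

[4] F. J. Király, L. Theran. Obtaining error-minimizing estimates and universal entry-wise error bounds for low-rank matrix completion. arXiv:1302.5337.

[5] Y. Chen, X. Xi, C. L. Yu. Entry-specific matrix estimation under arbitrary sampling patterns through the lens of network flows. arXiv:2409.03980.

[6] S. Foucart, D. Needell, R. Pathak, Y. Plan, M. Wootters. Weighted matrix completion from non-random, non-uniform sampling patterns. arXiv:1910.13986.

[7] E. Hazan, A. T. Kalai, V. Kanade, C. Mohri, Y. J. Sun. Partial matrix completion. arXiv:2208.12063.

[8] W. E. Bishop, B. M. Yu. Deterministic symmetric positive semidefinite matrix completion. NIPS, 2014.

[9] A. Cosse. Infinite families of graphs and stable completion of arbitrary matrices, Part I. arXiv:2512.24468.

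[10] A. Singer. Angular synchronization by eigenvectors and semidefinite programming. *Appl. Comput. Harmon. Anal.*, 2011.

[11] L. Demanet, V. Jugnon. Convex recovery from interferometric measurements. *IEEE Trans. Comput. Imaging*, 2017.

[12] M. Cucuringu. Sync-Rank: robust ranking, constrained ranking and rank aggregation via eigenvector and SDP synchronization. *IEEE Trans. Netw. Sci. Eng.*, 2016.

[13] H. Hassanieh, P. Indyk, D. Katabi, E. Price. Nearly optimal sparse Fourier transform. STOC, 2012.

[14] K. Makarychev, Y. Makarychev, A. Vijayaraghavan. Bilu–Linial stable instances of Max Cut and Minimum Multiway Cut. SODA, 2014.

[15] D. L. Donoho, R. C. Liu. Geometrizing rates of convergence, II. *Ann. Statist.*, 1991.

[16] Z. Allen-Zhu, Y. T. Lee, L. Orecchia. Using optimization to obtain a width-independent, parallel, simpler, and faster positive SDP solver. SODA, 2016.

[17] I. Diakonikolas, D. M. Kane, D. Kongsgaard, J. Li, K. Tian. Clustering mixture models in almost-linear time via list-decodable mean estimation. STOC, 2022.

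[18] OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, 2026.

[19] R. Kyng, Y. T. Lee, R. Peng, S. Sachdeva, D. A. Spielman. Sparsified Cholesky and multigrid solvers for connection Laplacians. STOC, 2016.

[20] R. Bhatia. *Matrix Analysis*, Chapter IX. Springer, 1997.

[21] S. Khot, G. Kindler, E. Mossel, R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM J. Comput.*, 2007.

[22] J. Bourgain. On Lipschitz embedding of finite metric spaces in Hilbert space. *Israel J. Math.*, 1985. See also J. Matoušek, *Lectures on Discrete Geometry*, Section 15.7.

# Supplementary Material

## A Proof of Theorem 1 and Corollary 1

**Lemma A.1.** *The set $\mathcal K(A,\delta)$ is compact, convex, and closed under decreasing entries toward zero. For $\lambda\ge1$ we have $\mathcal K(A,\lambda\delta)\subseteq\lambda\mathcal K(A,\delta)$. If $\|\Delta\|_F\le\delta$ and all $|g_v|\le1$, then*

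$$\big|\,\|g\|_A-\|g\|_B\big|\le2\delta. \tag{1}$$

*Hence $\mathcal K(A,\delta)\subseteq3\mathcal K(B,\delta)$ and $\mathcal K(B,\delta)\subseteq3\mathcal K(A,\delta)$.*

*Proof.* The vectors can be taken in $\mathbb R^N$, which gives compactness. Given families $g,g'$, the family $(\sqrt t\,g_v,\sqrt{1-t}\,g'_v)$ has distances at least $t|g_i-g_j|+(1-t)|g'_i-g'_j|$. This gives convexity. Replacing $g$ by $g/\lambda$ gives the scaling property. Inequality (1) is the triangle inequality together with $|g_i-g_j|\le2$. □

Write $\mathcal K=\mathcal K(A,\delta)$. If the $g_v$ are orthonormal, then $\|g\|_A\le\sqrt2(N+\delta)$, because $|B_{ij}|\le1$. So the all-ones matrix satisfies

$$\mathbf 1\in(CN/\epsilon)\,\mathcal K. \tag{2}$$

**Lemma A.2.** *For each function $\chi$ of Section 3 and all $a,b\in\mathbb C$, we have $|b|\,|\chi(b)-\chi(a)|\le4|b-a|$.*

*Proof.* This is clear if $|b-a|\ge|b|/2$. Otherwise $|a|\ge|b|/2$, so $\big|\log|a|-\log|b|\big|\le2|b-a|/|b|$. This settles $\chi_\omega$ for $\omega\le2$. For the sign, $\big|b-|b|\,\mathrm{sgn}\,a\big|\le|b-a|+\big||a|-|b|\big|\le2|b-a|$. □

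**Lemma A.3.** *Let $D^\chi_{ij}=|Z^\chi_{ij}-\chi(A_{ij})|$. If $\mathrm{Sync}(\chi)$ succeeds, then $D^\chi\in C\mathcal K$. Also $\mathbb E D^\chi\in C\mathcal K$.*

*Proof.* Put $z_i=\chi(x_i)$ and $z_j=\overline{\chi(y_j)}$, so that $z_i=\chi(A_{ij})z_j$ for all $i,j$. Lemma A.2 gives $\mathcal E_\chi(z)\le16\delta^2$. Proposition 1 then gives $\mathcal E_\chi(u)\le C\delta^2$.

Consider the unit vectors $g_v=\bar z_vu_v$. For all $i,j$,

$$D_{ij}^\chi=|g_j^*g_i-1|\le|g_i-g_j|=|u_i-\chi(A_{ij})u_j|.$$

By Lemma A.2 again, $\|g\|_B\le\mathcal E_\chi(u)^{1/2}+4\delta$. By (1), $\|g\|_A\le C\delta$, which proves the first claim. The second follows from convexity and (2), since $D^\chi\le2$ always and failure has probability at most $\epsilon/N$. □

Write $a_{ij}=\log|A_{ij}|$. The algorithm searches for $a_{ij}$ only in a bounded range, and the next lemma shows that this is harmless.

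**Lemma A.4.** *The indicator matrix $F$ of $\{(i,j):|a_{ij}|>\Lambda\}$ lies in $C\mathcal K$.*

*Proof.* Call an edge $e\in\Omega$ good if $\epsilon/N\le|A_e|\le2$. If $|A_e|>2$, then $|A_e|\le2|\Delta_e|$. So the sum of $|A_e|^2$ over the edges that are not good is at most $\epsilon^2+4\delta^2$.

Assign orthonormal vectors to the connected components of the graph of good edges, and let $g_v$ be the vector of the component of $v$. Then $\|g\|_A\le C\delta$. If $i$ and $j$ share a component, $a_{ij}$ is an alternating sum of fewer than $N$ terms, each of size at most $\log(2N/\epsilon)$. So $F_{ij}=0$ in that case, and $F_{ij}\le|g_i-g_j|$ always. □

**Proof of Theorem 1.** Define the deterministic matrix

$$\bar D=\int_0^2\mathbb E D^{\chi_\omega}\,d\omega .$$

It lies in $C\mathcal K$ by Lemmas A.1 and A.3. All entries of $Z^\omega$ have modulus at most 1. Both $\omega$ and $\omega+2^{-k}$ are uniform on unit subintervals of $[0,2]$. Hence, for every $k\ge1$,

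$$\big|\mathbb E P^k_{ij}-e^{\iota2^{-k}a_{ij}}\big|\le2\bar D_{ij}.$$

Each $P^k_{ij}$ is an average of $J$ independent variables of modulus at most 1. By Hoeffding's inequality and a union bound, the following event has probability at least $1-(\epsilon/N)^{10}$: both calls in Step 2 succeed, and $|P^k_{ij}-\mathbb EP^k_{ij}|\le1/4$ for all $i,j$ and $k\ge1$. We claim that on this event

$$\mathrm{rel}(\hat A,A)\le8\bar D+4D^{\chi_1}+D^{\rm sgn}+F. \tag{3}$$

Fix an entry at which the right side is less than 1, and write $a=a_{ij}$. Then $|a|\le\Lambda\le2^q$, and $|P^k_{ij}-e^{\iota2^{-k}a}|\le1/2$ for all $k=0,\dots,q$. So the $k$th congruence in Step 4 has a solution $\alpha'_k$ with $|\alpha'_k-a|\le2^k\pi/6$.

We show by downward induction that $\alpha_k=\alpha'_k$. We have $|\alpha_{k+1}-a|\le2^k\pi/3$, by the bound on $|a|$ when $k=q$ and by induction otherwise. Thus $|\alpha'_k-\alpha_{k+1}|\le2^k\pi/2$. The solutions of the congruence are spaced $2^{k+1}\pi$ apart, so $\alpha'_k$ is the nearest one.

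In particular, $|\alpha_0-a|\le\arcsin D^{\chi_1}_{ij}\le\pi/6$. Therefore

$$|\hat A_{ij}/A_{ij}-1|\le|e^{\alpha_0-a}-1|+D^{\rm sgn}_{ij}\le4D^{\chi_1}_{ij}+D^{\rm sgn}_{ij}.$$

This proves (3). Each term on its right side lies in $C\mathcal K$, so the first claim follows from Lemma A.1. The bound in expectation follows by applying (2) on the complementary event. □

**Proof of Corollary 1.** Every real vector $f$ satisfies $(f_i-f_j)^2\le R_{ij}\,f^TL_Af$ and $f^TK_wf\le\lambda_{\max}(K_wL_A^\dagger)\,f^TL_Af$. Sum these inequalities over the coordinates of the family $g$ provided by Theorem 1. □

### A.1 Proof of Proposition 1

We use three known facts.

- A positive definite Hermitian diagonally dominant $N\times N$ system with $s$ nonzero entries can be solved to relative accuracy $\eta$ in randomized time $s\,\mathrm{polylog}(N)\log(1/\eta)$ [19].
- For $R,H\succeq0$ and $p\ge1$, the Lieb–Thirring inequality states that $\operatorname{tr}(R^{1/2}HR^{1/2})^p\le\operatorname{tr}(R^pH^p)$ [20].
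- If $\Gamma$ has $\ell$ columns and independent $\mathcal N(0,1/\ell)$ entries, then a fixed row vector $b$ satisfies $|b\Gamma|^2\in(1\pm\frac14)|b|^2$ except with probability $Ce^{-c\ell}$.

Let $L$ be the Hermitian matrix with $z^*Lz=\mathcal E_\chi(z)+(\epsilon^2/N)|z|^2$. It is diagonally dominant, and its condition number is at most $\varrho=3N^2/\epsilon^2$. Let $\lambda$ be the minimum of $z^*Lz$ over vectors with entries of modulus 1. We must achieve $\mathcal E_\chi(u)\le48\lambda$.

*The procedure.* Put $p=2\lceil\log_2N\rceil$, $T=\lceil7\log_2(N\varrho^p)\rceil$ and $\ell=\lceil C\log(N/\epsilon)\rceil$. Maintain a positive diagonal matrix $\Theta$, initially $I$. In each round $t=1,\dots,T$, draw a fresh $N\times\ell$ Gaussian matrix $\Gamma$ and set

$$H=\Theta^{1/2}L^{-1}\Theta^{1/2},\qquad W=H^{p/2}\Gamma,\qquad U^t=\frac{\sqrt{\operatorname{tr}\Theta}}{\|W\|_F}\,\Theta^{-1/2}W.$$

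Call $v$ covered in this round if row $v$ of $U^t$ has norm at least $1/2$. Multiply $\Theta_{vv}$ by $2^{-1/p}$ for each covered $v$. At the end, return the normalized rows of $U=T^{-1/2}[U^1\cdots U^T]$, replacing any zero row by an arbitrary unit vector.

With the required probability, in every round and for every $v$,

$$\tfrac23(H^p)_{vv}\le|W_v|^2\le\tfrac43(H^p)_{vv},\qquad\|H^{-1/2}W\|_F^2\le\tfrac43\operatorname{tr}H^{p-1}. \tag{4}$$

Computing $W$ takes $p\ell/2$ solves with $L$. The condition number of $H$ is at most $2^{T/p}\varrho\le(N/\epsilon)^C$. The Gaussian estimate leaves slack in (4), so solves of relative accuracy $(\epsilon/N)^{Cp}$ preserve it. A solve can be checked through its residual and repeated. This gives the running time. The rest of the proof uses only (4).

*Every round has small energy.* Since $H^{-1}=\Theta^{-1/2}L\Theta^{-1/2}$, the Rayleigh quotient at $\Theta^{1/2}z$, for an optimal $z$, gives $1/\|H\|\le\lambda/\operatorname{tr}\Theta$. Hölder's inequality gives $\operatorname{tr}H^{p-1}\le N^{1/p}\operatorname{tr}H^p/\|H\|$, and $N^{1/p}\le\sqrt2$. Hence

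$$\operatorname{tr}\big((U^t)^*LU^t\big)=\operatorname{tr}\Theta\,\frac{\|H^{-1/2}W\|_F^2}{\|W\|_F^2}\le2\operatorname{tr}\Theta\,\frac{\operatorname{tr}H^{p-1}}{\operatorname{tr}H^p}\le3\lambda.$$

*Every node is covered often.* An uncovered $v$ has $|W_v|^2<\|W\|_F^2\,\Theta_{vv}/(4\operatorname{tr}\Theta)$. By (4), the uncovered nodes therefore contribute at most half of $\operatorname{tr}H^p$. The update replaces $H$ by $R^{1/2}HR^{1/2}$, where $R$ is diagonal, with $R_{vv}^p=1/2$ on covered nodes and $R_{vv}=1$ elsewhere. By Lieb–Thirring, $\operatorname{tr}H^p$ is multiplied by at most $3/4$.

Suppose $v$ is covered $n_v$ times. At the end $\Theta_{vv}/\|L\|\le H_{vv}\le\|H\|$, so

$$2^{-n_v}=\Theta_{vv}^p\le\|L\|^p\operatorname{tr}H^p\le(3/4)^TN\varrho^p .$$

By the choice of $T$, this gives $n_v\ge T/4$.

Thus every row of $U$ has norm at least $1/4$, and $\operatorname{tr}(U^*LU)\le3\lambda$. Normalization is 4-Lipschitz on vectors of norm at least $1/4$, and it commutes with multiplication by a phase. Therefore $\mathcal E_\chi(u)\le48\lambda$. □

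## B Proofs of the Lower Bounds

For $f\in\mathbb R^V$, let $|\nabla f|$ be the matrix with entries $|f_i-f_j|$.

**Lemma B.1.** *If $|\nabla f|\le1/12$ entrywise and $\|f\|_A\le\delta/2$, then*

$$\mathcal R_\nu(A,\delta)\ge\tfrac12\nu(|\nabla f|),\qquad\mathcal R^{\rm abs}_\nu(A,\delta)\ge\nu(A\circ|\nabla f|).$$

*Proof.* The matrices $A^\pm_{ij}=A_{ij}e^{\pm(f_i-f_j)}$ lie in $\mathcal N(A)$ and satisfy $|A^\pm-A|\le2|A|\circ|\nabla f|$. So the data $A_\Omega$ can arise from either of them.

At an entry with $t=|f_i-f_j|$, the two absolute errors of any estimate sum to at least $|A_{ij}|(e^t-e^{-t})\ge2t|A_{ij}|$. The two relative errors sum to at least $1-e^{-2t}\ge t$. Now use monotonicity and the triangle inequality for $\nu$, and take expectations. □

The same proof applies to blocks, with $\|A_{ij}\|_F$ in place of $|A_{ij}|$. It also applies to any monotone perturbation norm $\mu$, under the hypothesis $\mu((A\circ|\nabla f|)_\Omega)\le\delta/2$.

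### B.1 Proof of Theorem 2

Let $D\in\mathcal K(A,\delta)$ be witnessed by real vectors $g_v$. Let $\gamma$ be a standard Gaussian vector and $\phi$ an independent uniform angle. Put $h_v=\sin(\langle\gamma,g_v\rangle+\phi)$.

Fix $i,j$, let $s=|g_i-g_j|\le2$, and let $\xi$ be a standard normal variable. Then $\mathbb E(h_i-h_j)^2\le s^2$, and

$$\mathbb E|h_i-h_j|=\frac4\pi\,\mathbb E\Big|\sin\frac{s\xi}2\Big|\ge\frac{2s\sin1}{\pi}\,\mathbb E\big[|\xi|\,\mathbf 1_{|\xi|\le1}\big]\ge\frac s6 .$$

By Markov's inequality, the event $\mathcal G=\{\|h\|_A\le12\delta\}$ fails with probability at most $1/144$. By Cauchy–Schwarz, its complement contributes at most $s/12$ to $\mathbb E|h_i-h_j|$. Hence $\mathbb E[\,|\nabla h|\mathbf 1_{\mathcal G}]\ge D/12$ entrywise.

By monotonicity and convexity of $\nu$, some outcome in $\mathcal G$ has $\nu(|\nabla h|)\ge\nu(D)/12$. Lemma B.1 with $f=h/24$ gives the first bound. For the second, select the outcome using the loss $E\mapsto\nu(A\circ E)$. □

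### B.2 Proof of Theorem 3

(a) Take an $m\times1$ matrix with all entries revealed, $\delta=1$, and all-ones data. The truth could have $i$th entry $\eta\in(0,1)$ and all other entries 1. For that matrix and the loss measuring entry $i$, we have $\mathcal R^{\rm abs}_\nu\le\eta$. So the algorithm must have $\mathbb E|\hat A_i|\le(C+1)\eta$ on this data. As $i$ and $\eta$ are arbitrary, $\hat A=0$ almost surely.

The truth could also be the all-ones vector. The Frobenius error is then $\sqrt m$, while the Frobenius risk is at most 1, as one sees by returning the data. Take $m>C^2$.

(b) Given a graph, let $t$ be the least number of edges left uncut by a bipartition. Under the Unique Games Conjecture, approximating $t$ within any constant is NP-hard [21]. We may assume $t\ge1$.

Create a row for each vertex and a column for each edge $e=uv$, and reveal $B_{ue}=1$ and $B_{ve}=-1$. An optimal bipartition gives a rank-one sign matrix $A$ that differs from $B$ in $t$ positions. Take $\delta=2\sqrt t$ and $\epsilon=1$.

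Suppose $\hat A=\hat x\hat y^T$ is real and $\mathrm{rel}(\hat A,A)\in C\mathcal K(A,\delta)$. The squared relative errors on $\Omega$ sum to at most $4C^2t$. So at most $(4C^2+1)t$ revealed positions have $\hat A_{ij}B_{ij}\le0$. Every edge left uncut by the bipartition $\{\hat x_u\ge0\}$, $\{\hat x_u<0\}$ has such a position in its column. This bipartition is therefore a constant-factor approximation. □

## C Proof of Theorem 4

Let $D=\mathrm{rel}(X,A)$, and work on the event that $2D\in C_1\mathcal K(B,\delta)$. The indicator $S^*$ of $\{D_{ij}\ge1/2\}$ is at most $2D$, so it is feasible. Also $|X\circ(1-S^*)|\le\frac32|A|$. Hence

$$M(\hat A)\le\tfrac32M(A)+\eta .$$

Where $D_{ij}<1/2$, the error $|\hat A_{ij}-A_{ij}|$ is at most $(D_{ij}+S_{ij})|A_{ij}|$. Elsewhere it is at most $2D_{ij}(|A_{ij}|+|\hat A_{ij}|)$. Thus

$$|\hat A-A|\le(2D+S)\circ|A|+2D\circ|\hat A|,$$

and so $\nu(\hat A-A)\le C_1\big(2M(A)+M(\hat A)\big)$. Lemma A.1 and Theorem 2 give $M(A)\le C\mathcal R_\nu^{\rm abs}(A,\delta)$, which proves the error bound.

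Now let $\nu(E)^2=\max_k\sum_{ij}w^k_{ij}|E_{ij}|^2$. Write $L[w]$ for the bipartite Laplacian with weights $w$, and $L_B$ for the Laplacian of $G$ with weights $|B_{ij}|^2$. The Gram matrices of the families defining $\mathcal K(B,\delta)$ form the set

$$\mathcal Q=\{Q\succeq0:\ Q_{vv}\le1,\ \langle L_B,Q\rangle\le\delta^2\}.$$

So $M(Y)^2=\max_k\max_{Q\in\mathcal Q}\langle L[w^k\circ|Y|^2],Q\rangle$. A small multiple of $I$ is strictly feasible, so strong duality holds. Step 2 is therefore equivalent to minimizing $\tau$ subject to $Q\in\mathcal Q$, $S\in[0,1]^{m\times n}$, $\lambda_k\ge0$, $d^k\ge0$ and

$$S_{ij}^2\le C_1^2(Q_{ii}+Q_{jj}-2Q_{ij}),\qquad(1-S_{ij})^2\le T_{ij}\le2,$$

$$L[w^k\circ|X|^2\circ T]\preceq\lambda_kL_B+\mathrm{diag}(d^k),\qquad\lambda_k\delta^2+\sum_vd^k_v\le\tau .$$

This is a semidefinite program. Since $|X_{ij}|\le e^{C\Lambda}$ in the rescaled units, it has a strictly feasible point and an a priori bound on an optimal solution, both of polynomial bit length. The ellipsoid method applies. □

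## D Proof of Theorem 5

Let $\mathcal M$ be the set of nonnegative matrices $D$ with $D_{ij}\le\rho(i,j)$ for some pseudometric $\rho\le1$ on $V$ satisfying $\mu\big((|A_{ij}|\rho(i,j))_\Omega\big)\le\delta$. This set is compact, convex, and closed under decreasing entries toward zero.

*The algorithm.* Run Algorithm 1 with $\mathrm{Sync}(\chi)$ replaced by the following convex program. Its variables are lengths $\ell\in[0,2]^\Omega$ and complex numbers $\varphi^k_v$ for $k\in I_y$ and $v\in V$. Minimize $\mu(|B|\circ\ell)$ subject to

$$|\varphi_v^k|\le1,\qquad\varphi_k^k=1,\qquad|\varphi^k_i-\chi(B_{ij})\varphi^k_j|\le\ell_{ij}\quad\text{for }(i,j)\in\Omega .$$

Solve it to additive accuracy $\epsilon$ by the ellipsoid method, and set $Z^\chi_{ij}=\varphi^j_i$.

*Upper bound.* Let $z$ be as in Lemma A.3. The choice $\varphi^k_v=z_v\bar z_k$, with lengths $\ell^*_e=|\chi(B_e)-\chi(A_e)|$, is feasible. Its value is at most $4\delta$ by Lemma A.2.

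For the computed solution, the function $v\mapsto\bar z_vz_k\varphi^k_v$ equals 1 at $k$ and changes by at most $\ell_e+\ell_e^*$ across each edge $e$. Let $\rho$ be the shortest-path distance for the lengths $\ell+\ell^*$, truncated at 1. Then $|Z_{ij}^\chi-\chi(A_{ij})|\le2\rho(i,j)$, and

$$\mu\big((|A|\circ\rho)_\Omega\big)\le\mu(|B|\circ\ell)+\mu(|B|\circ\ell^*)+\mu(\Delta)\le10\delta .$$

So Lemma A.3 holds with $\mathcal M$ in place of $\mathcal K$. Lemma A.4 also holds: take $\rho$ to be the indicator of lying in different components, and note that the edges that are not good have $\mu$-norm at most $\epsilon+2\delta$. The proof of (3) is unchanged, and it gives $\mathrm{rel}(\hat A,A)\in C\mathcal M$.

*Lower bound.* Let $D\in\mathcal M$ be witnessed by $\rho$. Bourgain's theorem [22] provides a random real function $h$ on $V$ such that, for all $v,w$,

$$|h_v-h_w|\le\rho(v,w)\ \text{ always},\qquad\mathbb E|h_v-h_w|\ge c\,\rho(v,w)/\log N .$$

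Some outcome therefore has $\nu(|\nabla h|)\ge c\,\nu(D)/\log N$. Apply Lemma B.1 with $f=h/12$. For the loss measuring the single entry $(i,j)$, use $h_v=\rho(v,i)$ instead. □

## E Proof of Theorem 6

In this section $|Y|=\|Y\|_F/\sqrt r$ and $\delta_r=\delta/\sqrt r$, and $\lesssim$ hides factors $C\kappa^C$. Define $\mathcal K(A,\delta)$ with edge weights $\|A_{ij}\|_F^2$. The proof of Theorem 2 applies to blocks, so it suffices to show that $\mathrm{rel}(\hat A,A)\in C\kappa^C\mathcal K(A,\delta)$.

First replace each $B_e$ by the nearest matrix of rank at most $r$ with $\sigma_1\le\kappa\sigma_r$. This is done by projecting its singular values onto a convex cone. It at most doubles each $\|\Delta_e\|_F$. We then estimate scales, subspaces and normalized blocks in turn.

*Scales.* Let $s_{ij}$ and $t_e$ be the geometric means of the top $r$ singular values of $A_{ij}$ and $B_e$. Writing $A_{ij}=X_iY_j^*$ gives $s_{ij}^{2r}=\det(X_i^*X_i)\det(Y_j^*Y_j)$, so $s$ is a positive rank-one matrix. Also $s_{ij}\le|A_{ij}|\le\kappa s_{ij}$.

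On the cone $\sigma_1\le\kappa\sigma_r$, the partial derivatives of the geometric mean are at most $\kappa/r$. Singular values are 1-Lipschitz in the Frobenius norm, so $|t_e-s_e|\le\kappa|\Delta_e|$. Run Algorithm 1 on the data $t$, with tolerance $\epsilon/\sqrt r$. By Theorem 1 its output $\hat s$ satisfies $\mathrm{rel}(\hat s,s)\in C\kappa^C\mathcal K(A,\delta)$.

Call a family $g$ admissible if $|g_v|\lesssim1$ and $\sum_\Omega t_{ij}^2|g_i-g_j|^2\lesssim\delta_r^2$. By (1), applied to $s$ and $t$, the distance matrix of an admissible family lies in $C\kappa^C\mathcal K(A,\delta)$. Edges with $t_e=0$ are ignored from now on.

*Subspaces.* The blocks in row group $i$ share a column space. Let $\Pi_i$ be its projector, and let $\Pi_e$ project onto the column space of $B_e$. For an edge $e$ at $i$,

$$t_e|\Pi_e-\Pi_i|=\sqrt2\,t_e|(I-\Pi_i)\Pi_e|\le\sqrt2\,\kappa|(I-\Pi_i)B_e|\le\sqrt2\,\kappa|\Delta_e| .$$

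Let $\hat\Pi_i$ minimize $\sum_{e\ni i}t_e^2|\Pi-\Pi_e|^2$ over rank-$r$ projectors $\Pi$, which is an eigenvector computation. Put $\theta_i=|\hat\Pi_i-\Pi_i|\le\sqrt2$. Treat the row spaces of the column groups in the same way. By minimality and the triangle inequality,

$$\sum_\Omega t_{ij}^2(\theta_i^2+\theta_j^2)\lesssim\delta_r^2 .$$

So mutually orthogonal vectors of lengths $\theta_v$ form an admissible family, whose distances are at least $(\theta_i+\theta_j)/2$.

Choose an orthonormal basis $\hat U_v$ for the range of $\hat\Pi_v$. By the principal angle decomposition, the true subspace has an orthonormal basis $U_v$ with $|U_v-\hat U_v|\le\theta_v$.

*Normalized blocks.* Define the $r\times r$ matrices $A'_{ij}=U_i^*A_{ij}U_j/s_{ij}$ and $B'_{ij}=\hat U_i^*B_{ij}\hat U_j/t_{ij}$. Then

$$t_{ij}|B'_{ij}-A'_{ij}|\lesssim|\Delta_{ij}|+t_{ij}(\theta_i+\theta_j),\qquad\text{so}\qquad\sum_\Omega t_e^2|B_e'-A_e'|^2\lesssim\delta_r^2. \tag{5}$$

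The block matrix $A'$ has rank $r$, because $s$ has rank one. Its blocks have singular values in $[\kappa^{-1},\kappa]$. Fix $i_0,j_0$, and put $Z_i=A'_{ij_0}$ and $Z_j=(A'_{i_0j})^{-1}A'_{i_0j_0}$. Then $A'_{ij}=Z_iZ_j^{-1}$, and each $Z_v$ has singular values in $[\kappa^{-2},\kappa^2]$.

Over matrices $W_v$ of size $r\times Nr$, minimize

$$\sum_\Omega t_{ij}^2|W_i-B'_{ij}W_j|^2\qquad\text{subject to}\qquad\tfrac12\kappa^{-4}I\preceq W_vW_v^*\preceq2\kappa^4I .$$

This is a semidefinite program in their Gram matrix. Solve it to additive accuracy $\epsilon^2/r$. The matrices $Z_v$, padded with zeros, are feasible. So by (5) the computed value is $\lesssim\delta_r^2$.

Put $g_v=Z_v^{-1}W_v$. For all $i,j$,

$$W_i-A'_{ij}W_j=Z_i(g_i-g_j).$$

Together with (5), this shows that $g$ is admissible. Multiplying on the right by $W_j^\dagger$ also gives $|W_iW_j^\dagger-A'_{ij}|\lesssim|g_i-g_j|$.

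*The estimate.* Return $\hat A_{ij}=\hat s_{ij}\,\hat U_iW_iW_j^\dagger\hat U_j^*$. Comparing this with $A_{ij}=s_{ij}U_iA'_{ij}U_j^*$ one factor at a time gives

$$\mathrm{rel}(\hat A,A)_{ij}\lesssim\mathrm{rel}(\hat s,s)_{ij}+(\theta_i+\theta_j)+|g_i-g_j| .$$

Each of the three matrices on the right lies in $C\kappa^C\mathcal K(A,\delta)$, which completes the proof. □
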